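# Fit Without Mixing: Sharp Sample Complexity Exponents for Score Matching on Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Score matching fits a distribution without evaluating its normalizing constant, but it can be far less efficient than maximum likelihood when Langevin diffusion mixes slowly. Qin and Risteski (2023) address this with an annealed loss derived from a fast-mixing diffusion. For the means of a Gaussian mixture with known weights, in dimension $d$ and with diameter $D$, they bound its asymptotic covariance by $\mathrm{poly}(D,d)\,M^2$, where $M$ is the norm of the inverse Fisher matrix.

In this paper, we determine what can be achieved in the same problem with no annealing. For every mixture of $K$ unit-covariance Gaussians, ordinary score matching has asymptotic covariance at most $\min\{M^{5/3},K^{1/2}M^{3/2}\}$, up to a factor $O(\log^3 (eM))$. The bound does not depend on the diameter, the dimension or the Poincaré constant. We then construct chains of Gaussians that attain it up to logarithms, for every polynomial relation between $K$ and $M$ with $K\le M^{1/3}$. Consequently, the optimal exponent of $M$ is $5/3$ if factors $\mathrm{poly}(D,d)$ are allowed, and $3/2$ if factors $\mathrm{poly}(K,D,d)$ are allowed.

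## 1 Introduction

Maximum likelihood is hard to use for models specified up to a normalizing constant. Score matching (Hyvärinen, 2005) avoids the constant by fitting $\nabla_x\log p$. Its statistical cost is measured by comparing the asymptotic covariances $\Gamma_{SM}$ and $\Gamma_{MLE}$ of the two estimators. Koehler et al. (2022) related this cost to the Poincaré constant $C_P$ of the data distribution, which can be exponentially large in the distance between modes.

Qin and Risteski (2023) turned this relation into a method for designing losses. Their main application is to the means of a Gaussian mixture whose weights and shared covariance are known. For ordinary score matching, their Theorem 3 gives $C_P^2\|\Gamma_{MLE}\|_{OP}^2$ times a smoothness term. For an annealed loss in the style of Song and Ermon (2019), their Theorem 6 gives $\mathrm{poly}(D,d)\|\Gamma_{MLE}\|_{OP}^2$ at unit covariance, uniformly in the number of components. They give no lower bounds. This leaves open whether annealing is needed for such a guarantee, and which power of $\|\Gamma_{MLE}\|_{OP}$ is the right one without it.

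In this paper, we answer both questions. With $M=\|\Gamma_{MLE}\|_{OP}$, our contributions are the following.

1. **An upper bound that needs no mixing.** Ordinary score matching satisfies $\|\Gamma_{SM}\|_{OP}\lesssim\min\{M^{5/3},K^{1/2}M^{3/2}\}\log^3(eM)$ with a universal constant. This is stronger than the annealed guarantee in both the prefactor and the exponent.

2. **Matching lower bounds.** Equally weighted Gaussians, evenly spaced on a line at a particular spacing, have $M\approx K^3$ and $\|\Gamma_{SM}\|_{OP}\approx K^5$. The same holds after the line is coiled into a ball whose diameter is an arbitrarily small power of $K$. Unequal weights give the rest of the tradeoff between $K$ and $M$.

3. **A limit on the annealed guarantee.** Its proof compares with maximum likelihood on the *noised* data. A short example shows that this benchmark cannot be replaced by maximum likelihood on the original data.

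### 1.1 Discussion and related work

**Score matching:** The lower bounds for multimodal distributions that we know of concern parameters that change the masses of the modes (Wenliang and Kanagawa, 2020; Koehler et al., 2022; Lütke Schwienhorst et al., 2026). They do not apply when only the means are unknown. Chewi et al. (2025) proved that the diffusion loss, averaged exactly over the noise, is asymptotically efficient under regularity conditions. Our results therefore measure how much an ideal annealed estimator can gain over ordinary score matching for the means. In the worst case, the gain is a factor $M^{2/3}$, up to logarithms.

The closest precedent for our upper bound is Pabbaraju et al. (2023). For polynomial exponential families, they control the restricted Poincaré constant by the condition number of the Fisher matrix. We follow that plan, with a different argument. Identity (2) below is the usual link between scores and transport; see Li and Zhao (2019) and, for score matching, Nagai and Yano (2026).

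**Functional inequalities for mixtures:** Our Hessian bound composes a function with a map that is flat near $K$ chosen values. This idea comes from the improved Cheeger inequality of Kwok et al. (2013). Koehler et al. (2024) showed that mixtures have the higher-order spectral gap appearing in that inequality. Our smoothness bound trades high derivatives for logarithms, as in Jiang and Zhang (2009).

## 2 Preliminaries

### 2.1 Score matching for mixtures

Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and $\phi_1$ the one on $\mathbb R$.

**Assumption 1.** The data distribution is $p=\sum_{i=1}^K w_i\phi(\cdot-\mu_i)$. The weights are positive and known. The means are distinct, have diameter $D$, and form the parameter $\theta\in\mathbb R^{dK}$.

Score matching minimizes the empirical average of
$$l_\theta=\Delta\log p_\theta+\tfrac12|\nabla\log p_\theta|^2 .$$
Write $\mathbb E$ for expectation under $p$ and $\mathbb E_i$ for expectation under the $i$-th component. Let $\pi_i(x)=w_i\phi(x-\mu_i)/p(x)$. For $v=(v_1,\dots,v_K)\in\mathbb R^{dK}$, define
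$$g_v(x)=\langle v,\nabla_\theta\log p_\theta(x)\rangle=\sum_i\pi_i(x)\langle v_i,x-\mu_i\rangle. \tag{1}$$
If $f$ is locally Lipschitz and $\nabla f$ has polynomial growth, Gaussian integration by parts gives
$$\mathbb E[g_vf]=\sum_iw_i\langle v_i,\mathbb E_i\nabla f\rangle. \tag{2}$$

### 2.2 Dirichlet forms and Poincaré inequalities

Langevin diffusion for $p$ has generator $\mathcal L=\Delta+\langle\nabla\log p,\nabla\rangle$, which is symmetric in $L^2(p)$. Its Dirichlet form is $\mathcal E(g)=\mathbb E|\nabla g|^2$. The *restricted Poincaré constant* $C_R$ is the least constant such that $\mathbb Eg_v^2\le C_R\,\mathcal E(g_v)$ for all $v$.

### 2.3 Asymptotic efficiency

Define symmetric matrices by
$$v^\top\Gamma_{MLE}^{-1}v=\mathbb Eg_v^2,\qquad v^\top Hv=\mathcal E(g_v),\qquad v^\top Sv=\mathbb E(\mathcal Lg_v)^2.$$
For $v\ne0$, the function $g_v$ is nonzero and has mean zero, so the first two forms are positive definite. The matrix $H$ is the Hessian of the population loss, and $\langle v,\nabla_\theta l_\theta\rangle=\mathcal Lg_v$.

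All derivatives of $\log p_\theta(x)$ grow polynomially in $x$, locally uniformly in $\theta$. Standard theory (van der Vaart, 1998, Theorems 5.41 and 5.42) thus gives consistent local minimizers $\hat\theta_n$, with
$$\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}\mathcal N(0,\Gamma_{SM}),\qquad \Gamma_{SM}=H^{-1}SH^{-1}.$$
Throughout, $M=\|\Gamma_{MLE}\|_{OP}$. Jensen's inequality in (1) gives $\mathbb Eg_v^2\le\sum_i w_i|v_i|^2$. Hence $M\ge1/\min_i w_i\ge K$.

## 3 A Bound That Needs No Mixing

**Theorem 1 (Main, upper bound).** There is a universal constant $C$ such that, under Assumption 1,
$$\Gamma_{SM}\preceq C\log^3(eM)\,\min\{M^{2/3},(KM)^{1/2}\}\;\Gamma_{MLE}.$$

**Remark 1.** Suppose the components share a known covariance with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. The theorem then holds with $M/\lambda_{\min}$ in place of $M$ and an extra factor $(\lambda_{\max}/\lambda_{\min})^2$; see Appendix A. It therefore covers the full setting of Qin and Risteski's Theorem 6.

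The theorem follows from two lemmas. The first is proved in Appendix A, using the second.

**Lemma 1 (Smoothness).** $S\preceq C\log^3(eM)\,H$ for a universal constant $C$.

**Lemma 2 (Hessian).** $C_R\le8\min\{M^{2/3},(KM)^{1/2}\}$.

Indeed, Lemma 1 gives $\Gamma_{SM}\preceq C\log^3(eM)H^{-1}$, and $H^{-1}\preceq C_R\Gamma_{MLE}$ by the definition of $C_R$.

*Proof of Lemma 2.* Scale $v$ so that $g=g_v$ has $\mathbb Eg^2=1$. Then $|v|^2\le M$. Put
$$\mathcal E_i=w_i\mathbb E_i|\nabla g|^2>0,\qquad\mathcal E=\sum_i\mathcal E_i=\mathcal E(g),\qquad r_i=\frac{\mathcal E_i}{4\mathcal E}.$$
The set $U=\bigcup_i[\mathbb E_ig-r_i,\mathbb E_ig+r_i]$ has length at most $1/2$. Define
$$f(x)=\int_0^{g(x)}\mathbf 1\{u\notin U\}\,du.$$
Then $|f-g|\le1/2$, so $\mathbb E[gf]\ge1/2$.

For each $i$, we have $|\nabla f|\le|\nabla g|\,\mathbf 1\{|g-\mathbb E_ig|\ge r_i\}$ almost everywhere. Under the $i$-th component, this event has probability at most $\min\{1,\mathcal E_i/(w_ir_i^2)\}$, by Chebyshev's inequality and the Gaussian Poincaré inequality. Cauchy–Schwarz gives
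$$u_i:=w_i|\mathbb E_i\nabla f|\le\min\{\sqrt{w_i\mathcal E_i},\ \mathcal E_i/r_i\}=\min\{\sqrt{w_i\mathcal E_i},\ 4\mathcal E\}.$$
Since $\sum_i\sqrt{w_i\mathcal E_i}\le\sqrt{\mathcal E}$, identity (2) yields
$$\tfrac14\le(\mathbb E[gf])^2\le|v|^2\sum_iu_i^2\le M\min\{4\mathcal E^{3/2},\ 16K\mathcal E^2\}.$$
Thus $1/\mathcal E\le\min\{(16M)^{2/3},8\sqrt{KM}\}$. ∎

## 4 Lower Bounds: Chains of Gaussians

We now construct mixtures that attain Theorem 1. They have a length parameter $\ell\to\infty$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log\ell$. Implied constants may depend on the fixed parameters $\alpha$ and $m$ below.

Fix a smooth even function $V:\mathbb R\to[0,1]$ that equals $1$ on $[0.5,0.6]$ and vanishes unless $0.4\le|u|\le0.7$.

**Definition 1 (Gaussian chains).** For $\alpha\ge0$, set
$$\delta=\ell^{-\alpha},\quad\epsilon=\frac{\delta}{\ell^2},\quad\Omega=\sqrt{2\log(1/\epsilon)},\quad h=\frac{2\pi}\Omega,\quad W(t)=\delta^{1-V(t/\ell)}.$$
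Let $t_j=jh$ range over $h\mathbb Z\cap[-\ell,\ell]$. The chain along a unit-speed curve $\gamma$ has
$$\mu_j=\gamma(t_j),\qquad w_j=hW(t_j)/Z,\qquad Z=h\sum_jW(t_j)\asymp\ell.$$
We use two curves.

- The **line** has $d=1$, $\gamma(t)=t$ and any $\alpha\ge0$.
- The **coil** has $\alpha=0$, hence equal weights, and $d=2m$ with $m\ge2$. With $b=\ell^{1/m}$,
$$\gamma(t)=\big(\rho e^{it/b},\ b^{3/2}e^{it/b^2},\ \dots,\ b^{3/2}e^{it/b^m}\big)\in\mathbb C^m\cong\mathbb R^{2m},$$
where $\rho\sim b$ is chosen to give unit speed.

**Remark 2.** The spacing $h$ leaves a ripple in the density, of frequency $\Omega$ and relative size about $\epsilon$. Sliding the means along the curve moves mass between the two halves of the chain, and it also displaces the ripple. We choose $\epsilon$ so that these two effects contribute comparably to $H$. The ripple then dominates $S$.

**Theorem 2 (Main, lower bound).** Both chains satisfy
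$$K=\tilde\Theta(\ell),\qquad M=\tilde\Theta(\ell^{3+2\alpha}),\qquad\|\Gamma_{SM}\|_{OP}=\tilde\Theta(\ell^{5+3\alpha}).$$
The line has $D\le2\ell$, and the coil has $D\le2\sqrt m\,\ell^{3/(2m)}$.

**Corollary 1 (Optimal exponents).** Over all mixtures satisfying Assumption 1:

1. A bound $\|\Gamma_{SM}\|_{OP}\le\mathrm{poly}(D,d)\,M^c$ holds if $c>5/3$ and fails if $c<5/3$.
2. A bound $\|\Gamma_{SM}\|_{OP}\le\mathrm{poly}(K,D,d)\,M^c$ holds if $c>3/2$ and fails if $c<3/2$.

*Proof.* The positive statements follow from Theorem 1. Suppose a bound holds with a polynomial of degree $q$. In the first case, the coil forces $5\le3c+3q/(2m)$ for every $m$. In the second, the line forces $5+3\alpha\le c(3+2\alpha)+q$ for every $\alpha$. Let $m$ or $\alpha$ tend to infinity. ∎

### 4.1 Bounding the Fisher information

The first step is to show that no perturbation of the means is too hard for maximum likelihood to detect. The proof is in Appendix C.

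**Lemma 3.** Both chains have $M=\tilde O(\ell^3/\delta^2)$.

### 4.2 Bounding the score matching variance

A small eigenvalue of $H$ does not by itself make $H^{-1}SH^{-1}$ large, because $S$ may be small too. We use the following test.

**Lemma 4.** Let $f\in L^2(p)$, and define $a\in\mathbb R^{dK}$ by $\langle a,u\rangle=\mathbb E[f\,\mathcal Lg_u]$ for all $u$. If $a$ and $v$ are nonzero, then
$$\|\Gamma_{SM}\|_{OP}^{1/2}\ge\frac{\langle a,v\rangle^2}{\|f\|_{L^2(p)}\,|a|\,\mathcal E(g_v)}.$$

*Proof.* Two applications of Cauchy–Schwarz give
$$\frac{\langle a,v\rangle^2}{v^\top Hv}\le a^\top H^{-1}a=\mathbb E[f\,\mathcal Lg_{H^{-1}a}]\le\|f\|_{L^2(p)}\,(a^\top\Gamma_{SM}a)^{1/2}.\qquad∎$$

We take $v$ to be a motion that carries mass across the chain. Fix a smooth odd function $G$ with $0\le G\le1$ on $[0,\infty)$, equal to $1$ on $[0.3,0.8]$, and vanishing unless $0.2\le|u|\le0.9$. Set
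$$J(t)=\int_t^\infty G(u/\ell)W(u)\,du,\qquad v^0_j=\frac{J(t_j)}{W(t_j)}\,\gamma'(t_j).$$
The function $J$ is even and satisfies $0\le J\le\ell$. It vanishes for $|t|\ge0.9\ell$, and it equals $J(0)\ge\ell/10$ for $|t|\le0.2\ell$.

**Lemma 5 (A flat direction of the loss).** $\mathcal E(g_{v^0})=\tilde O(\delta/\ell^2)$.

**Lemma 6 (Detecting the ripple).** There is a function $f$ whose vector $a$ in Lemma 4 satisfies
$$\mathbb Ef^2=O(\delta),\qquad|a|=\tilde O(\delta\epsilon/\sqrt\ell),\qquad|\langle a,v^0\rangle|\gtrsim\epsilon\ell.$$

Both lemmas are proved in Appendix D.

*Proof of Theorem 2.* The definition gives $K\sim\ell\Omega/\pi$ and the bounds on $D$. By Lemmas 4–6, up to logarithmic factors, $\|\Gamma_{SM}\|_{OP}^{1/2}$ is at least
$$\frac{\epsilon^2\ell^2}{\delta^{1/2}\cdot\delta\epsilon\ell^{-1/2}\cdot\delta\ell^{-2}}=\ell^{5/2}\delta^{-3/2}.$$
Theorem 1 and Lemma 3 now give, again up to logarithmic factors,
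$$\ell^5\delta^{-3}\le\|\Gamma_{SM}\|_{OP}\le K^{1/2}M^{3/2}\le\ell^5\delta^{-3}.$$
This determines both $\|\Gamma_{SM}\|_{OP}$ and $M$. ∎

### 4.3 The benchmark for the annealed loss

Qin and Risteski train on independent pairs $(X+\sqrt\beta\,\xi,\beta)$, where $X\sim p$ and $\xi$ is standard Gaussian. At unit covariance, $\beta$ has density $r(\beta)\propto e^{-7D^2/(1+\beta)}$ on $[0,14D^2-1]$.

Their proof uses the inverse Fisher matrix of one such pair, which we call $\Gamma_{MLE}^{\rm noised}$. Adding noise loses information, so $\Gamma_{MLE}^{\rm noised}\succeq\Gamma_{MLE}$. Appendix E shows that the gap can be exponential.

**Proposition 1.** Let $d=1$ and $K\ge2$, with equal weights and means $0,1,\dots,K-1$. Then
$$M=O(K),\qquad\|\Gamma_{SM}\|_{OP}=O(K^{5/3}\log^3K),\qquad\|\Gamma_{MLE}^{\rm noised}\|_{OP}\ge7^{K-1}.$$

A regular estimator computed from these pairs has asymptotic covariance at least $\Gamma_{MLE}^{\rm noised}$ (van der Vaart, 1998, Theorem 8.8). No such estimator can therefore satisfy a bound $\mathrm{poly}(K,D,M)$. This conclusion concerns one noisy pair per data point. It does not apply to losses averaged exactly over the noise.

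## 5 Conclusion

For the means of a Gaussian mixture with known weights, ordinary score matching is always within a polynomial of maximum likelihood, however slowly Langevin diffusion mixes. The optimal exponent is $5/3$ uniformly in the number of components, and $3/2$ when polynomial dependence on that number is allowed. Like the guarantee they sharpen, these results concern asymptotic covariance. The sample size at which the asymptotics take effect remains open, as does the exact power of the logarithm.

# Appendix

## A Smoothness bound: proof of Lemma 1

Let $|v|=1$ and $g=g_v$. Tensor norms are Hilbert–Schmidt norms.

**Lemma 7.** There is a universal $C_0\ge1$ such that $\mathbb E\|\nabla^kg\|^2\le\sqrt K(C_0k^3)^k$ for all $k\ge1$.

*Proof.* Fix $x$. Write $\pi_i=\pi_i(x)$ and $\nu_i=\mu_i-\sum_j\pi_j\mu_j$. Then $g(x+y)=N(y)/Q(y)$, where
$$Q(y)=\sum_i\pi_ie^{\langle y,\nu_i\rangle},\qquad N(y)=\sum_i\pi_i\langle v_i,x+y-\mu_i\rangle e^{\langle y,\nu_i\rangle}.$$
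Put
$$R=\max\Big\{1,\Big(\sum_i\pi_i|\nu_i|^{2k}\Big)^{1/(2k)}\Big\},\qquad A^2=\sum_i\pi_i\langle v_i,x-\mu_i\rangle^2.$$
On Taylor series truncated at degree $k$, use the norm
$$\|F\|_*=\sum_{j\le k}\frac{\|\nabla^jF(0)\|}{j!\,(4R)^j}.$$
It is submultiplicative, because symmetrizing a tensor does not increase its norm.

We have $\|Q-1\|_*\le e^{1/4}-1<1/2$, so $\|1/Q\|_*\le2$. Cauchy–Schwarz gives $\|N\|_*\le e^{1/4}(A+1)$. Therefore
$$\|\nabla^kg(x)\|\le3\,k!\,(4R)^k(A+1). \tag{3}$$
By Jensen's inequality, $\mathbb EA^4\le3$ and $R^{4k}\le1+\sum_{i,j}\pi_i\pi_j|\mu_i-\mu_j|^{4k}$. Moreover,
$$\mathbb E[\pi_i\pi_j]\le\mathbb E\sqrt{\pi_i\pi_j}=\sqrt{w_iw_j}\,e^{-|\mu_i-\mu_j|^2/8}.$$
Since $u^{2k}e^{-u/8}\le(16k)^{2k}$ for $u\ge0$, and $(\sum_i\sqrt{w_i})^2\le K$, we get $\mathbb ER^{4k}\le2K(16k)^{2k}$. Squaring (3) and applying Cauchy–Schwarz proves the lemma. ∎

*Proof of Lemma 1.* Expand $g$ in Hermite polynomials under each component. Let $\sigma_n$ be the squared norm of the degree-$n$ part, averaged over components with weights $w_i$. Then
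$$\mathbb E\|\nabla^kg\|^2=\sum_nn(n-1)\cdots(n-k+1)\,\sigma_n,$$
and in particular $\mathcal E(g)=\sum_nn\sigma_n$.

We have $\mathcal L=\sum_i\pi_i\mathcal L_i$, where $\mathcal L_i=\Delta-\langle x-\mu_i,\nabla\rangle$. Jensen's inequality gives
$$\mathbb E(\mathcal Lg)^2\le\sum_iw_i\mathbb E_i(\mathcal L_ig)^2=\sum_nn^2\sigma_n. \tag{4}$$
Take $k\ge2$ and $T=2eC_0k^3$. For $n>T$,
$$n^2\le T^2(2/T)^k\,n(n-1)\cdots(n-k+1).$$
Splitting the sum at $T$ and using Lemma 7, we obtain
$$\sum_nn^2\sigma_n\le T\mathcal E(g)+T^2\sqrt K\,e^{-k}.$$
Lemma 2 gives $\mathcal E(g)\ge M^{-5/3}/8$, and $K\le M$. Choose $k=\lceil C_1\log(eM)\rceil$ with a large universal $C_1$. The right side is then at most $2T\mathcal E(g)$. ∎

*Proof of Remark 1.* Let $\Sigma$ be the shared covariance, and whiten both the data and the means. The new inverse Fisher matrix has norm at most $M/\lambda_{\min}$.

The loss now measures gradients in the metric $\Sigma^{-1}$, so its Hessian satisfies $H'\succeq H/\lambda_{\max}$. On Hermite polynomials of degree $n$, its component generators have eigenvalues of modulus at most $n/\lambda_{\min}$. The argument from (4) onward gives
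$$S'\preceq2T\lambda_{\min}^{-2}H\preceq2T\lambda_{\max}\lambda_{\min}^{-2}H'.$$
Hence $H'^{-1}S'H'^{-1}\preceq2T(\lambda_{\max}/\lambda_{\min})^2H^{-1}$. Apply Lemma 2 and undo the whitening, which preserves the order $\preceq$. ∎

## B Local structure of the chains

Put $\Lambda=\log\ell$, $I=[-\Lambda^2,\Lambda^2]$ and $\eta=b^{-1/3}$, where $b=\ell$ for the line. We always take $\ell$ large. A quantity is *negligible* if it is $O(\ell^{-N})$ for every $N$. All estimates are uniform in the displayed variables.

### B.1 Coordinates around the curve

Choose orthonormal coordinates with $\gamma'(0)=e_1$, and let $c(t)=\gamma(t)-\gamma(0)$. There is a one-parameter group of rotations $O_s$, trivial for the line, such that
$$\gamma(s+t)=\gamma(s)+O_sc(t),\qquad\|O_s^{(k)}\|\le b^{-k},\qquad|c^{(k)}|\le b^{1-k}\quad(k\ge1).$$
The curve also stays away from itself:
$$|c(t)|\ge\min\{|t|/2,\sqrt b\}\qquad(|t|\le3\ell). \tag{5}$$
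For the coil, this follows from $|e^{iu}-1|\ge2|u|/\pi$ on $[-\pi,\pi]$. Use the first complex coordinate in Definition 1 when $|t|\le\pi b$, and the $k$-th when $\pi b^{k-1}\le|t|\le\pi b^k$.

Write $y=(y_1,y_\perp)$ and $X(s,y)=\gamma(s)+O_sy$. Then
$$X(s+t,y)-\gamma(s)=O_s\big(te_1+y+r_y(t)\big),\qquad r_y(t)=c(t)-te_1+(O_t-\mathrm{Id})y. \tag{6}$$
Let $Y=\{y\in\mathbb R^d:y_1=0,\ |y|\le\Lambda\}$. For $t\in I$ and $y\in Y$, we have $r_y(t)=|t|\,\tilde O(1/b)$.

The map $X$ is injective on $[-3\ell/2,3\ell/2]\times Y$. Indeed, if $X(s+t,y)=X(s,y')$, then $|t|\le4\Lambda$ by (5), and the first coordinate in (6) forces $t=0$. The Jacobian is $1+\langle e_1,O_0'y\rangle=1+\tilde O(\eta)$, and it does not depend on $s$. We call the image of $X$ the *tube*.

Every $x$ with $|x-\mu_j|\le\Lambda$ lies in the tube, with $|y|\le|x-\mu_j|$ and $|s-t_j|\le4\Lambda$. To see this, project $x$ onto $\gamma([-3\ell/2,3\ell/2])$ and use (5).

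### B.2 Slowly varying amplitudes

Call a function $B$ on $I$ *slow of size $A$* if $B^{(k)}=\tilde O(A\eta^k)$ for each fixed $k\ge0$. Products of slow functions are slow, and their sizes multiply. The functions $W(s+\cdot)$, $J(s+\cdot)$ and $y+r_y$ are slow, of sizes $W(s)$, $\ell$ and $1$ respectively.

**Lemma 8.** Let $B$ be slow of size $A$. For real $s$, real $|\omega|\le2\Omega$ and complex $|u|\le2/\Lambda$,
$$\int_IB(t)\phi_1(t-u)e^{i\omega t}dt=e^{i\omega u-\omega^2/2}\big(B(0)+\tilde O(A\eta)\big), \tag{7}$$
$$h\sum_{t\in I\cap(h\mathbb Z-s)}B(t)\phi_1(t-u)=\int_IB(t)\phi_1(t-u)\,dt+2\epsilon B(0)\cos\Omega(s+u)+\tilde O(A\epsilon\eta). \tag{8}$$
For $|u|\le1/\Lambda$, both formulas may be differentiated in $u$, with errors of the same orders.

*Proof.* Choose a fixed $N$ with $\eta^N\le\epsilon^4$. Replace $B$ by its Taylor polynomial $\Pi$ of degree $N$ at $0$. The error on $I$ is $\tilde O(A\eta\epsilon^4)$, which is admissible because $e^{-\omega^2/2}\ge\epsilon^4$. Then extend the sum and the integrals to $\mathbb R$, at a cost of $A$ times a negligible quantity.

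For every real $\omega$, with $\zeta$ standard normal,
$$\int\Pi(t)\phi_1(t-u)e^{i\omega t}dt=e^{i\omega u-\omega^2/2}\,\mathbb E_\zeta\Pi(u+i\omega+\zeta).$$
The last expectation is $B(0)+\tilde O(A\eta)(1+|\omega|)^N$. This proves (7).

Poisson summation writes the left side of (8) as the sum of these transforms at $\omega=n\Omega$, $n\in\mathbb Z$, multiplied by $e^{in\Omega s}$. The terms $n=0,\pm1$ give the right side. The other terms total $\tilde O(A\epsilon^4)$.

The errors are holomorphic in $u$, so Cauchy's estimate gives the last claim. ∎

### B.3 The density

Let $\varphi$ be the standard Gaussian density on $\mathbb R^{d-1}$, with $\varphi=1$ if $d=1$. Let $Y_{\mathbb C}\subset\mathbb C^d$ be the $1/\Lambda$-neighborhood of $Y$. Extend inner products bilinearly, and for $y\in Y_{\mathbb C}$ define
$$F_y(t)=\frac{\phi(y-c(t))}{\varphi(y_\perp)}=\varrho_y(t)\,\phi_1(t-y_1),\qquad\log\varrho_y(t)=\langle y-te_1,r_0(t)\rangle-\tfrac12|r_0(t)|^2.$$
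On $I$, the $k$-th derivative of $\log\varrho_y$ is $\tilde O(b^{-\max\{1,k-2\}})$. Hence $\varrho_y$ is slow of size $1$, and $\varrho_y(0)=1$. For $\Lambda^2\le|t|\le3\ell$, inequality (5) shows that $F_y$ and $F_y'$ are negligible.

We have $p(X(s,y))=Z^{-1}\varphi(y_\perp)\,h\sum_jW(t_j)F_y(t_j-s)$. For $|s|\le0.95\ell$, formula (8) therefore gives
$$p(X(s,y))=\frac{\varphi(y_\perp)}Z\,P(s,y)\,\big(1+2\epsilon\cos\Omega(s+y_1)+\tilde O(\epsilon\eta)\big), \tag{9}$$
where
$$P(s,y)=\int_IW(s+t)F_y(t)\,dt=W(s)(1+\tilde O(\eta)).$$
For fixed $s$, these errors are holomorphic on $Y_{\mathbb C}$. Differentiating them in $y$ at a point of $Y$ costs only a factor $O(\Lambda)$.

## C Fisher information: proof of Lemma 3

### C.1 The line

We recover each coordinate of $v$ with a test function, obtained by deconvolving a Gaussian-damped sinc. Put $A=\Omega^2+1$ and
$$\psi(x)=\sqrt{\frac A{A-1}}\;\frac1\Omega\int_{-\Omega/2}^{\Omega/2}\exp\Big(-\frac{(x-iA\omega)^2}{2(A-1)}-\frac{A\omega^2}2\Big)d\omega.$$
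This function is real. A direct calculation gives
$$(\psi*\phi_1)(x)=e^{-x^2/(2A)}\,\frac{\sin(\Omega x/2)}{\Omega x/2},\qquad|\psi(x)|\lesssim\epsilon^{-1/4}e^{-x^2/(2\Omega^2)}.$$
Thus $\psi*\phi_1$ equals $1$ at $0$ and vanishes on the rest of $h\mathbb Z$.

Let $\Psi(x)=\int_{-\infty}^x\psi$. Since $\int\psi=\int\psi*\phi_1=\tilde O(1)$,
$$|\Psi(x)|\le\tilde O(1)\big(1+\epsilon^{-1/4}e^{-x^2/(2\Omega^2)}\big).$$
The components within $\Lambda^2$ of $t_j$ have total weight $\tilde O(w_j)$. Under the other components, $e^{-(x-t_j)^2/\Omega^2}$ has negligible expectation. Hence $\mathbb E\Psi(x-t_j)^2=\tilde O(1+\epsilon^{-1/2}w_j)$.

By (2), $\mathbb E[g_v\Psi(x-t_j)]=w_jv_j$. Both $1/w_j$ and $\epsilon^{-1/2}$ are $\tilde O(\ell/\delta)$, so
$$v_j^2\le\tilde O\big(w_j^{-2}+\epsilon^{-1/2}w_j^{-1}\big)\,\mathbb Eg_v^2\le\tilde O(\ell^2/\delta^2)\,\mathbb Eg_v^2.$$
Summing over $j$ proves the claim. ∎

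### C.2 The coil

Let $|v|=1$, and write $v_j=O_{t_j}z_j$. Restrict to $y\in Y$ with $|y|\le1$. Then
$$(pg_v)(X(s,y))=\frac{\varphi(y_\perp)}K\sum_j\langle z_j,k_y(t_j-s)\rangle,$$
where
$$k_y(t)=O_{-t}(y-c(t))F_y(t)=\big(y-te_1+r_y(-t)\big)F_y(t).$$
Set $k_y$ to zero outside $I$, which is a negligible change, and call the resulting sum over $j$ $q_y(s)$. It is supported in $|s|\le\ell+\Lambda^2$. On this part of the tube, $p\lesssim1/(Kh)\lesssim1/\ell$. Up to a negligible error, it follows that
$$\mathbb Eg_v^2=\int\frac{(pg_v)^2}p\gtrsim\frac\ell{K^2}\int_{|y|\le1}\int_{\mathbb R}q_y(s)^2\,ds\,dy. \tag{10}$$

The Fourier transform of $q_y$ is $\langle\hat z(\omega),\hat k_y(\omega)\rangle$, where
$$\hat z(\omega)=\sum_jz_je^{-i\omega t_j},\qquad \hat k_y(\omega)=\int_Ik_y(t)e^{i\omega t}dt.$$
Since $O_te_1=c'(t)$, the first coordinate of $k_y$ is exactly $F_y'$. Integrate that coordinate by parts and apply (7). For $1/(2\ell)\le|\omega|\le\Omega/2$, we obtain
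$$\hat k_y(\omega)=e^{-\omega^2/2}\Big(-i\omega\big(1+\tilde O(\eta)\big),\ \ y_\perp+\tilde O(\eta)\Big).$$
The functions $1,y_2,\dots,y_d$ are orthogonal on the unit ball, and $e^{-\Omega^2/4}=1/\ell$. For these frequencies,
$$\int_{|y|\le1}|\langle\hat z,\hat k_y\rangle|^2dy\gtrsim e^{-\omega^2}\min\{\omega^2,1\}\,|\hat z|^2\gtrsim\ell^{-2}|\hat z|^2.$$
Finally, $\int_{-\Omega/2}^{\Omega/2}|\hat z|^2=\Omega$ and $|\hat z|^2\le K$. The omitted interval $|\omega|<1/(2\ell)$ contributes at most $K/\ell\le\Omega/2$ to this integral. Plancherel's theorem in (10) gives $\mathbb Eg_v^2\gtrsim\Omega/(K^2\ell)$. Hence $M=\tilde O(\ell^3)$. ∎

## D Score matching variance

### D.1 The flat direction: proof of Lemma 5

Write $g=g_{v^0}$. For $|s|\le0.95\ell$ and $y\in Y_{\mathbb C}$,
$$\frac{Z\,(pg)(X(s,y))}{\varphi(y_\perp)}=h\sum_jJ(t_j)F_y'(t_j-s).$$
We have $F_y'(t)=\varrho_y'(t)\phi_1(t-y_1)+\varrho_y(t)\phi_1'(t-y_1)$. By (8) and its derivative in $u$, the sum equals $\int_IJ(s+t)F_y'(t)\,dt+\tilde O(\ell\epsilon)$. After integration by parts, it equals
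$$\int_IG\Big(\frac{s+t}\ell\Big)W(s+t)F_y(t)\,dt+\tilde O(\delta/\ell).$$
If $G((s+\cdot)/\ell)$ is not constant on $I$, then $W(s+\cdot)=\delta$ on all of $I$. In either case, the last display is $G(s/\ell)P(s,y)+\tilde O(\delta/\ell)$. Dividing by (9) gives
$$g(X(s,y))=G(s/\ell)+\tilde O\Big(\frac\delta{\ell W(s)}\Big).$$
Apply Cauchy's estimate in $y$, with $s$ fixed. If $|t_j|\le0.94\ell$ and $|x-\mu_j|\le\Lambda$, we get $|\nabla g(x)|=\tilde O(\delta/(\ell W(t_j)))$.

For the remaining cases, differentiating (1) gives
$$|\nabla g(x)|\le\ell^{O(1)}(1+|x-\mu_j|)\sum_{i:\,v_i^0\ne0}\pi_i(x).$$
The region $|x-\mu_j|>\Lambda$ thus contributes negligibly to $\mathbb E_j|\nabla g|^2$. If $|t_j|>0.94\ell$, then by (5) every mean with $v_i^0\ne0$ is at distance at least $\sqrt b$ from $\mu_j$. The last sum is then negligible on $|x-\mu_j|\le\Lambda$. Since $W\ge\delta$, we conclude that
$$\mathcal E(g)=\tilde O\Big(\sum_j\frac{hW(t_j)}Z\cdot\frac{\delta^2}{\ell^2W(t_j)^2}\Big)=\tilde O(\delta/\ell^2).\qquad∎$$

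### D.2 The ripple: proof of Lemma 6

Fix smooth cutoffs $\chi$ and $\kappa$ with values in $[0,1]$. Let $\chi=1$ on $[-0.05,0.05]$, with support in $[-0.1,0.1]$. Let $\kappa=1$ on $[0,0.6]$ and $\kappa=0$ on $[0.9,\infty)$. Define
$$f(X(s,y))=\kappa(|y|/\Lambda)\,\chi(s/\ell)\sin\Omega s$$
on the tube, and $f=0$ elsewhere. This function is smooth and compactly supported, and $|\mathcal Lf|\le\ell^{O(1)}$. By the symmetry of $\mathcal L$,
$$a_j=w_j\,\mathbb E_j[(x-\mu_j)\mathcal Lf].$$
If $|t_j|>0.15\ell$, then $f$ vanishes within distance $\Lambda$ of $\mu_j$, so $a_j$ and $\mathbb E_jf^2$ are negligible. Every other component has weight $h\delta/Z$. In particular, $\mathbb Ef^2=O(\delta)$.

**Computing $\mathcal Lf$.** Work in the part of the tube where $|s|\le0.2\ell$ and $|y|\le\Lambda/2$. Regard $s$ as a function of $x$. Differentiating $\langle x-\gamma(s),\gamma'(s)\rangle=0$ gives
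$$\nabla s=\xi_1(y)\gamma'(s),\qquad\Delta s=\xi_1(y)^3\langle y,c'''(0)\rangle,\qquad\xi_1(y)=\frac1{1-\langle y,c''(0)\rangle}=1+\tilde O(\eta).$$
Here $W(s+\cdot)=\delta$ on $I$, so $P(s,y)$ does not depend on $s$. Differentiating the logarithm of (9) in $y_1$ gives
$$\langle\nabla\log p,\gamma'(s)\rangle=\partial_{y_1}\log P-2\epsilon\Omega\sin\Omega s+\tilde O(\epsilon\eta).$$
Consequently,
$$\mathcal Ls=\xi_2(y)-2\epsilon\Omega\sin\Omega s+\tilde O(\epsilon\eta),$$
where $\xi_2=\Delta s+\xi_1\partial_{y_1}\log P=\tilde O(\eta)$ depends only on $y$. The chain rule now yields
$$\mathcal Lf=\operatorname{Im}\big(B_y(s)e^{i\Omega s}\big)-\epsilon\Omega^2\chi(s/\ell)\sin2\Omega s+\tilde O(\epsilon\eta), \tag{11}$$
where
$$B_y(s)=\big[\xi_1(y)^2(\partial_s+i\Omega)^2+\xi_2(y)(\partial_s+i\Omega)\big]\chi(s/\ell)=-\Omega^2\chi(s/\ell)+\tilde O(\eta).$$
Every translate of $B_y$ is slow of size $1$.

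**Computing $a_j$.** Let $|t_j|\le0.15\ell$. Up to a negligible error, we may integrate over $x=X(t_j+t,y)$ with $t\in I$, $y\in Y$ and $|y|\le\Lambda/2$. There,
$$x-\mu_j=O_{t_j}\big(te_1+y+r_y(t)\big),\qquad\phi(x-\mu_j)=\varphi(y_\perp)\varrho_y(-t)\phi_1(t),\qquad e^{i\Omega s}=e^{i\Omega t}.$$
Integrate first in $t$, using (7) and its derivative at $u=0$. Apart from $\varphi(y_\perp)$ and the Jacobian, the first term of (11) contributes
$$O_{t_j}\operatorname{Im}\big(\epsilon B_y(t_j)(i\Omega e_1+y)\big)+\tilde O(\epsilon\eta)=-\epsilon\Omega^3\chi(t_j/\ell)\gamma'(t_j)+\tilde O(\epsilon\eta).$$
The second term has frequency $2\Omega$ and contributes $\tilde O(\epsilon^5)$. The third contributes $\tilde O(\epsilon\eta)$. Integrating in $y$, we obtain
$$a_j=-\frac{h\delta\epsilon}Z\Big(\Omega^3\chi(t_j/\ell)\gamma'(t_j)+\tilde O(\eta)\Big).$$
Hence $|a|=\tilde O(\delta\epsilon/\sqrt\ell)$. For these $j$ we have $v_j^0=J(0)\gamma'(t_j)/\delta$. Up to a negligible error, it follows that
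$$-\langle a,v^0\rangle=\frac{\epsilon J(0)}Z\;h\sum_{|t_j|\le0.15\ell}\big(\Omega^3\chi(t_j/\ell)+\tilde O(\eta)\big)\gtrsim\epsilon\ell.\qquad∎$$

## E The noised benchmark: proof of Proposition 1

We have $\sup p\lesssim1/K$. Let $\hat v(\omega)=\sum_jv_je^{-ij\omega}$. Plancherel's theorem gives
$$\mathbb Eg_v^2\gtrsim K\int(pg_v)^2\gtrsim\frac1K\int_1^{1+2\pi}|\hat v(\omega)|^2\omega^2e^{-\omega^2}d\omega\gtrsim\frac{|v|^2}K.$$
So $M=O(K)$, and Theorem 1 gives the bound on $\Gamma_{SM}$.

Now put $n=K-1=D$ and $v_j=(-1)^j\binom nj$, so that $|v|^2\ge2$. Let $\tau=1+\beta$, and let $\phi_\tau$ be the density of $\mathcal N(0,\tau)$. The noised density is $p^\beta=K^{-1}\sum_j\phi_\tau(\cdot-j)$. If $U$ is a sum of $n$ independent uniform variables on $[0,1]$, then
$$\partial_vp^\beta(x)=-K^{-1}\,\mathbb E_U\,\phi_\tau^{(n+1)}(x-U).$$
For $u\in[j,j+1]$, we have $\phi_\tau(x-u)\le e^{1/8}\max\{\phi_\tau(x-j),\phi_\tau(x-j-1)\}$. Hence $\phi_\tau(x-U)\le2Kp^\beta(x)$. By Jensen's inequality,
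$$\int\frac{(\partial_vp^\beta)^2}{p^\beta}\le\frac2K\int\frac{(\phi_\tau^{(n+1)})^2}{\phi_\tau}=\frac{2\,n!}{\tau^{n+1}}.$$
The normalizing constant of $r$ is at least $7n^2/e\ge1$. The Fisher information of a noisy pair in direction $v$ is therefore at most
$$2\,n!\int_0^\infty e^{-7n^2/\tau}\tau^{-n-1}d\tau=\frac{2\,n!\,(n-1)!}{(7n^2)^n}\le7^{-n}|v|^2.\qquad∎$$
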